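# Malfare Elicitation Beyond Power Means: What Each Welfare Axiom Saves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision maker who follows a power mean can be understood from very few comparisons. Power means are singled out by four axioms: anonymity, Pigou–Dalton transfers, separability and homogeneity. We determine the query complexity of elicitation, up to a constant factor in the exponent, for all twelve combinations of these axioms in which transfers come with anonymity. Our results concern $n\ge\varepsilon^{-2}$ individuals and a small tolerance $\varepsilon$, allowed in both the disutilities and the malfare value.

For fixed $\varepsilon$, each of the first three axioms removes exactly one exponential. Up to polynomials, the complexity falls from $2^n$ to $n$, to $\log n$, and to $\log\log n$. Homogeneity changes the level only when anonymity and separability both hold, and then gives $\log\log\log n$. Two bounds are central. Every anonymous, separable concept that respects transfers can be elicited with $O(\varepsilon^{-1}\log\log n)$ queries, and this is optimal. Without separability, the cost is $\exp\Theta(\sqrt{\varepsilon^{-1}\log n})$ for $n\le e^{1/\varepsilon}$. In that range, the same cost applies to merely testing whether a symmetric norm is a power mean.

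## KEYWORDS

Preference Elicitation; Welfare Axioms; Query Complexity; AI Alignment

## 1 INTRODUCTION

AI systems increasingly advise on decisions that distribute harm among people, and we would like to know which trade-offs they accept. Becquey et al. [4] approach this by posing social dilemmas. They show that a logarithmic number of comparisons recovers a power-mean malfare concept with known weights. The restriction to power means has an axiomatic justification [7]. However, the axioms describe how one ought to decide, and the system under examination may violate them. Indeed, the exponents that Becquey et al. obtain from language models depend on where the search starts.

Earlier work says little about elicitation once axioms are removed. Pardeshi et al. [15] learn weighted power means from random examples, and ask for results on nonparametric families. Basu and Echenique [3] are closest in spirit: they compare axiomatic theories of choice under uncertainty by their VC dimension. Exponential lower bounds for unrestricted monotone utilities are familiar (see, e.g., [17]). For symmetric norms, Rudelson [16] bounds the Banach–Mazur entropy, and $n^{O(1/\varepsilon)}$ representative vectors suffice for multiplicative approximation [6, 10]. Gupta et al. [10] also prove a lower bound for that task. None of these results answers the following question:

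> *How many social dilemmas does each welfare axiom save?*

**Our Contributions.** We answer this question for large populations (Theorem 2.3). Elicitation with $\mathrm{poly}(1/\varepsilon,\log n)$ queries is possible exactly when both anonymity and separability are assumed. In particular, no parametric form is needed.

The main work lies in two pairs of matching bounds. For anonymous concepts that respect transfers, we find the order of the logarithm of the complexity, jointly in $n$ and $\varepsilon$. The lower bound already holds for symmetric norms (Theorem 3.2). When separability is added, we give an algorithm that is optimal up to a constant factor (Theorem 4.2). Of the other cases, the power-mean bounds adapt the search of [4], two upper bounds apply a theorem of Kane et al. [12], and the rest are elementary.

Finally, we show that although fitting a power mean is cheap, checking the fit takes exponentially many queries (Theorem 5.1).

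## 2 MALFARE ELICITATION UNDER PARTIAL AXIOMS

A *profile* $s\in\mathbb R_{\ge0}^n$ lists the disutilities of $n$ individuals, and $s^\downarrow$ is its nonincreasing rearrangement. A *malfare concept* is a continuous, coordinatewise nondecreasing function $\mathcal M$ on profiles with $\mathcal M(c\mathbf 1)=c$. Thus $\mathcal M(s)$ is the equally distributed equivalent of $s$ [2]. A *query* presents two profiles $s,t$ and returns the sign of $\mathcal M(s)-\mathcal M(t)$.

**Definition 2.1 (Welfare Axioms).**

- **(A) Anonymity:** $\mathcal M(s)=\mathcal M(s^\downarrow)$.
- **(T) Transfers:** if $s_i>s_j$, moving at most $(s_i-s_j)/2$ of disutility from $i$ to $j$ does not increase $\mathcal M$. We impose T only together with A.
- **(S) Separability:** there are continuous, strictly increasing $f_i:\mathbb R_{\ge0}\to\mathbb R$ with $\sum_i f_i(s_i)=\sum_i f_i(\mathcal M(s))$.
- **(H) Homogeneity:** $\mathcal M(\lambda s)=\lambda\mathcal M(s)$ for $\lambda\ge0$.

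Axiom S is the additive form of independence of unconcerned agents [8]. Under A and S, averaging over permutations makes all the $f_i$ equal, so

$$\mathcal M(s)=f^{-1}\Big(\frac1n\sum_i f(s_i)\Big).\tag{1}$$

Increasing affine changes of $f$ leave (1) unchanged. Here T is equivalent to convexity of $f$. Axiom H is equivalent to $\mathcal M$ being a power mean $\mathrm M_p(s)=(\frac1n\sum_i s_i^p)^{1/p}$ [1], with $p>0$ because $f(0)$ is finite. All four axioms together give $p\ge1$.

We call a concept a *symmetric norm* if it is convex and satisfies A and H. Such a concept satisfies T and is 1-Lipschitz. Lipschitz constants always refer to $\ell_\infty$.

**Definition 2.2 (Accuracy).** Let $s^+=s+\varepsilon\mathbf 1$ and $s^-=\max(s-\varepsilon\mathbf 1,0)$. A function $\hat{\mathcal M}$ is *$\varepsilon$-accurate* for $\mathcal M$ if

$$\mathcal M(s^-)-\varepsilon\le\hat{\mathcal M}(s)\le\mathcal M(s^+)+\varepsilon\qquad\text{for all }s\in[0,1]^n.$$

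Let $\Delta$ be the supremum distance on $[0,1]^n$, as in [4]. The condition $\Delta(\hat{\mathcal M},\mathcal M)\le\varepsilon$ implies $\varepsilon$-accuracy. For 1-Lipschitz $\mathcal M$, $\varepsilon$-accuracy implies $\Delta(\hat{\mathcal M},\mathcal M)\le2\varepsilon$.

In general the slack in $s$ is necessary, even under A, T and S. Take $f(x)=x+K\max(x-x_0,0)$ in (1). Then $\mathcal M(y,0,\dots,0)$ equals $y/n$ for $y\le x_0$, and is at least $x_0$ for $y\ge x_0+n/K$. Disjoint intervals $[x_0,x_0+n/K]\subset[3/4,1]$ therefore give infinitely many concepts at mutual distance at least $1/4$.

For a set $X$ of axioms, let $N_\varepsilon(X)$ be the least worst-case number of adaptive queries needed to output an $\varepsilon$-accurate function, with probability at least $2/3$, for every concept satisfying $X$. Throughout, **$\varepsilon$ is below a small absolute constant and $n\ge\varepsilon^{-2}$**. We write

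$$L=\ln n,\qquad \Psi=\frac1\varepsilon\ln\big(1+\sqrt{\varepsilon L}\big).$$

Thus $\Psi=\Theta(\sqrt{L/\varepsilon})$ if $\varepsilon L\le1$, and $\Psi=\Theta(\varepsilon^{-1}\ln(2\varepsilon L))$ otherwise.

**Theorem 2.3 (Minimax Query Complexity of the Axioms).** *With absolute implied constants, $N_\varepsilon$ is given by the following table. All upper bounds are achieved deterministically.*

| Axioms | Without H | With H |
|---|---|---|
| none | $(1/\varepsilon)^{\Theta(n)}$ | $(1/\varepsilon)^{\Theta(n)}$ |
| A | $n^{\Theta(1/\varepsilon)}$ | $n^{\Theta(1/\varepsilon)}$ |
| S | $n^{\Theta(1)}$ | $n^{\Theta(1)}$ |
| A, T | $\exp\Theta(\Psi)$ | $\exp\Theta(\Psi)$ |
| A, S | $(\varepsilon^{-1}\log n)^{\Theta(1)}$ | $\Theta\big(\log\frac{\log\log n}{\varepsilon}\big)$ |
| A, T, S | $\Theta\big(\frac{\log\log n}{\varepsilon}\big)$ | $\Theta\big(\log\frac{\log\log n}{\varepsilon}\big)$ |

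**Corollary 2.4 (One Exponential per Axiom).** *Fix $\varepsilon$ and let $n\to\infty$. Put $\ell_0=2^n$ and $\ell_{k+1}=\log_2\ell_k$. If $X$ contains A, S and H, then $N_\varepsilon(X)=\Theta(\ell_4)$. Otherwise $N_\varepsilon(X)=\ell_k^{\Theta(1)}$, where $k=|X\cap\{\mathrm A,\mathrm T,\mathrm S\}|$.*

Sections 3 and 4 prove Theorem 2.3. Adding an axiom cannot increase $N_\varepsilon$, so where the two columns agree we prove the upper bound without H and the lower bound with H. We use three standard tools.

**Representatives.** Call $t$ a *representative* of $s$ if $\mathcal M(s^-)\le\mathcal M(t)\le\mathcal M(s^+)$. It suffices to estimate $\mathcal M$ within $\varepsilon$ at one representative of each $s\in[0,1]^n$. Put $m=\lceil4/\varepsilon\rceil$. Rounding to the grid $\{0,1/m,\dots,1\}^n$ gives representatives. For a single $t\in[0,2]^n$, bisection against constant profiles estimates $\mathcal M(t)$ with $O(\log(1/\varepsilon))$ queries.

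**Packings.** Two concepts are *separated* if, in one of the two orders, $\mathcal M(s^-)>\mathcal M'(s^+)+2\varepsilon$ for some $s\in[0,1]^n$. For $\lambda$-Lipschitz concepts, $\Delta(\mathcal M,\mathcal M')>2(1+\lambda)\varepsilon$ suffices. No output is accurate for two separated concepts. With its randomness fixed, a $Q$-query algorithm has at most $3^Q$ outputs. Hence $P$ pairwise separated concepts force

$$Q\ge\log_3(2P/3).\tag{2}$$

**Codes.** By the Gilbert–Varshamov bound, for $K\ge2$ and $q\ge1$ there are at least $K^{q/6}$ words in $\{0,\dots,K-1\}^q$ with pairwise Hamming distance at least $q/4$. We call such a set a *$(K,q)$-code*.

## 3 ELICITATION WITHOUT SEPARABILITY

**Proposition 3.1 (Concepts Without Transfers).** *The first two rows of Theorem 2.3 hold.*

*Proof.* There are $(m+1)^n$ grid profiles, and at most $(n+1)^m$ up to permutation. Estimating $\mathcal M$ on each gives the upper bounds.

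For the lower bounds, let $\Lambda=\{1,1-7\varepsilon,1-14\varepsilon,\dots\}\cap[1/2,1]$, and let $g=|\Lambda|$. Then $g=\Theta(1/\varepsilon)$ and $g\le\sqrt n$. Among the vectors in $\Lambda^n$ with first coordinate 1, some set $V$ of at least $g^{n-1}/(ng)$ vectors has a common coordinate sum. For nonempty $U\subseteq V$, define

$$\mathcal M_U(s)=\max_{u\in U}\min_i s_i/u_i .$$

This is a homogeneous, 2-Lipschitz malfare concept. If $v\in U$, then $\mathcal M_U(v)\ge1$. If $v\in V\setminus U$, every $u\in U$ has a coordinate with $v_i\le u_i-7\varepsilon$, so $\mathcal M_U(v)\le1-7\varepsilon$. These $2^{|V|}-1$ concepts are pairwise separated, and (2) gives $\Omega(|V|)$ queries.

Under A, use only nonincreasing vectors and apply $\mathcal M_U$ to $s^\downarrow$. Now $|V|\ge\binom{n+g-2}{g-1}/(ng)\ge(n/g)^{g-1}/(ng)=n^{\Omega(1/\varepsilon)}$. ∎

Let $\mathrm{top}_k(s)$ be the average of the $k$ largest entries of $s$. A concept satisfying A and T is nondecreasing and Schur-convex. It therefore respects weak majorization [14, Ch. 3]:

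$$\mathrm{top}_k(s)\le\mathrm{top}_k(t)\ \text{ for all }k\quad\Longrightarrow\quad\mathcal M(s)\le\mathcal M(t).\tag{3}$$

**Theorem 3.2 (Anonymous Concepts With Transfers).** *Under A and T, $\exp O(\Psi)$ queries suffice; this holds for every $n\ge2$. For $n\ge\varepsilon^{-2}$, even symmetric norms require $\exp\Omega(\Psi)$ queries.*

*Proof of the upper bound.* We partition $[0,1]^n$ into $\exp O(\Psi)$ classes, within each of which every $\mathrm{top}_k$ varies by at most $\varepsilon/2$. If $u$ belongs to a class, (3) shows that $u+\frac\varepsilon2\mathbf 1$ represents the whole class. One bisection per class then suffices.

We use Bronshtein's theorem [5] in the following form. For $0<\eta\le1$, consider the concave functions on $[1,2]$ that vanish at 1 and have slopes in $[0,1]$. They can be partitioned into $\exp O(\eta^{-1/2})$ sets of supremum diameter at most $\eta$.

Let $J=\lceil\log_2n\rceil$ and pad $s^\downarrow$ with zeros to length $2^J$. Let $\Phi$ be the linear interpolant of its partial sums. For $0\le j\le J$, put $\tau_j=\Phi(2^j)/2^j$, and record

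$$\alpha_j=\lfloor m\,s^\downarrow_{2^j}\rfloor\qquad\text{and}\qquad\lfloor m\tau_j\rfloor .$$

Both sequences are nonincreasing in $\{0,\dots,m\}$, so there are at most $\binom{J+m+1}{m}^2$ records. The logarithm of this count is $O(\sqrt{Jm})$ if $J\le m$, and $O(m\log(2J/m))$ otherwise. In both cases it is $O(\Psi)$.

For $j<J$, let $v_j=\alpha_j-\alpha_{j+1}$ and

$$\phi_j(x)=2^{-j}\Phi(2^jx)-\tau_j-\frac{\alpha_{j+1}}m(x-1),\qquad x\in[1,2].$$

This function is concave, vanishes at 1, and has slopes in $[0,(v_j+1)/m]$. If $v_j=0$, any two such functions differ by at most $1/m$. If $v_j\ge1$, also record which of $\exp O(\sqrt{v_j})$ sets of diameter at most $1/m$ contains $\phi_j$. The $v_j$ are nonnegative integers with sum at most $m$, so

$$\sum_j\sqrt{v_j}\le\min(m,\sqrt{Jm})=O(\Psi).$$

There are thus $\exp O(\Psi)$ complete records. For two profiles with the same complete record, the values $2^{-j}\Phi(2^jx)$ differ by at most $2/m$. Hence so do the values $\mathrm{top}_k=\Phi(k)/k$, and $2/m\le\varepsilon/2$. ∎

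*Proof of the lower bound.* We construct many pairs, each consisting of a profile and a norm, such that each profile is rated noticeably worse by its own norm than by any other.

Put $\lambda=200\varepsilon L$. Let $(K,h)=(2,\sqrt{\lambda/2})$ if $\lambda\le2$, and $(K,h)=(\lceil\lambda\rceil,1)$ otherwise. Then $h\le1$ and $Kh^2\ge\lambda$. Let $q=\lfloor L/(8Kh)\rfloor$. In the two cases $q$ is $\Theta(\sqrt{L/\varepsilon})$ and $\Theta(1/\varepsilon)$ respectively, so $q\ln K=\Omega(\Psi)$.

Take a $(K,q)$-code $\mathcal C$, and extend each word to length $2q$ by $a_{q+r}=K-1-a_r$. All extended words have the same sum. For distinct words $a,b$, at least $q/4$ indices satisfy $b_r>a_r$. Define knots

$$x^a_r=n^{-1/2}e^{h(2K(r-1)+a_r)}\quad(1\le r\le2q),\qquad x^a_{2q+1}=1 .$$

Since $4Kqh\le L/2$, we have $x^a_{r+1}\ge e^{Kh}x^b_r$ for all $a,b$ and all $r\le2q$.

The function $E(x)=x(1-\ln x)/L$, with $E(0)=0$, is concave and increasing on $[0,1]$. Let $E_a\le E$ interpolate it linearly at 0 and at the knots of $a$. The slopes of $E_a$ lie in $[0,1]$, since the first is at most $(1+L/2)/L$. Thus

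$$s^a_i=n\big(E_a(i/n)-E_a((i-1)/n)\big)$$

is a nonincreasing profile in $[0,1]^n$, with $\mathrm{top}_k(s^a)=E_a(k/n)/(k/n)$. The derivative of $E_a(x)/x$ lies in $[-1/x,0]$. As $n^{-1/2}\le\varepsilon$, for $x\in[n^{-1/2},1]$ we get

$$E_a(x)/x-\varepsilon\le\mathrm{top}_{\lceil nx\rceil}(s^a)\le E_a(x)/x.\tag{4}$$

Define a symmetric norm $W_b$ and a number $\kappa$ by

$$W_b(s)=\frac1{2q}\sum_{r=1}^{2q}\mathrm{top}_{\lceil nx^b_r\rceil}(s),\qquad\kappa=\frac1{2q}\sum_{r=1}^{2q}\frac{E(x^b_r)}{x^b_r}.$$

The number $\kappa$ does not depend on $b$, because $E(x)/x$ is affine in $\ln x$ and all words have the same sum. By (4), $W_a(s^a)\ge\kappa-\varepsilon$.

Now suppose $b_r>a_r$, and put $x=x^b_r$ and $\beta=Kh$. The interval $[xe^{-h},xe^\beta]$ lies between consecutive knots of $a$. Hence $E_a(x)$ is at most the value at $x$ of the chord of $E$ over this interval. Evaluating that chord gives

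$$L\,\frac{E(x)-E_a(x)}x\ \ge\ \frac{(1-e^{-h})(h+\beta)}{1-e^{-h-\beta}}-h\ =\ (1-e^{-h})\big(\chi(h+\beta)-\chi(h)\big),$$

where $\chi(t)=t/(1-e^{-t})=\frac t2+\frac t2\coth\frac t2$. Since $\chi'\ge1/2$ for $t>0$ and $1-e^{-h}\ge h/2$, the right side is at least $Kh^2/4\ge50\varepsilon L$.

If $b\ne a$, this loss occurs in at least one eighth of the $2q$ terms. In the remaining terms we use $E_a\le E$. By (4), $W_b(s^a)\le\kappa-6\varepsilon$.

For nonempty $U\subseteq\mathcal C$, let $\mathcal M_U=\max_{b\in U}W_b$, which is again a symmetric norm. If $a\in U\setminus U'$, then $\mathcal M_U(s^a)-\mathcal M_{U'}(s^a)\ge5\varepsilon$. These $2^{|\mathcal C|}-1$ concepts are pairwise separated, and (2) gives $\Omega(K^{q/6})=\exp\Omega(\Psi)$ queries. ∎

## 4 ELICITATION WITH SEPARABILITY

Under S, comparisons are linear in the unknown values of the $f_i$. This lets us use a result of Kane, Lovett and Moran [12, Cor. 1.9]. Let $Z\subset\mathbb Z^d$ have entries of absolute value at most $w$, and let $y\in\mathbb R^d$ be unknown. The signs of $\langle z,y\rangle$ for all $z\in Z$ can be found deterministically with $O(d\log(dw)\log|Z|)$ queries. Each query asks for the sign of $\langle z,y\rangle$ or of $\langle z-z',y\rangle$, with $z,z'\in Z$.

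**Proposition 4.1 (Separable Concepts Without Transfers).**

$$\Omega(n)\le N_\varepsilon(\mathrm{S,H})\le N_\varepsilon(\mathrm S)\le O(\varepsilon^{-2}n^2L^2),\qquad\Omega(\varepsilon^{-1}L)\le N_\varepsilon(\mathrm{A,S})\le O(\varepsilon^{-3}L^2).$$

*Proof.* Encode a grid profile $s$ by the vector $e(s)\in\{0,1\}^{n(m+1)}$ that marks each individual's level, and let $y=(f_i(j/m))_{i,j}$. For each grid value $c$, apply the cited result to the set $Z$ of all vectors $e(s)-e(c\mathbf 1)$. Its two kinds of query compare $s$ with $c\mathbf 1$, or with another grid profile. We learn the sign of $\mathcal M(s)-c$ for all grid $s$ and $c$, which determines $\mathcal M(s)$ within $1/m$. Under A, encode $s$ by its histogram instead. Then $d=m+1$, $w=n$ and $|Z|\le(n+1)^m$. This gives both upper bounds.

For the first lower bound, take a $(2,q)$-code with $q=\lfloor n/2\rfloor$. Let $U_a=\{2r-a_r:1\le r\le q\}$ and

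$$\mathcal M_a(s)=\frac1{2n}\sum_is_i+\frac1{2q}\sum_{i\in U_a}s_i .$$

On the indicator vector of $U_a$, we have $\mathcal M_a-\mathcal M_b\ge1/8$ for every $b\neq a$. Now apply (2).

For the second, place $\lfloor1/(15\varepsilon)\rfloor$ consecutive blocks in $[0,1]$, each made of five intervals $I_1,\dots,I_5$ of length $3\varepsilon$. Let $f$ rise linearly across these intervals by $\delta,\theta,\delta,1-\theta,\delta$. Here $\delta=1/(10n)$ and $\theta=(k-\frac12)/n$, with $k\in\{1,\dots,n\}$ chosen separately for each block. Beyond the blocks, give $f$ slope 1.

Suppose $\mathcal M$ and $\mathcal M'$ use $k<k'$ in some block. Let $s$ place $k$ individuals at the midpoint of $I_5$ and the others at the midpoint of $I_1$. Normalize both generators to vanish at the start of the block. For either generator, the average over $s^-$ or $s^+$ lies in $[k/n,\,k/n+3\delta]$. This is above the values of the first generator on $I_3$, and below those of the second. Hence $\mathcal M(s^-)\ge\mathcal M'(s^+)+3\varepsilon$. We have $n^{\Omega(1/\varepsilon)}$ separated concepts, and (2) applies. ∎

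Adding T makes $f$ convex. The next algorithm exploits this by measuring each part of $f$ only as precisely as its local growth requires.

**Theorem 4.2 (Separable Concepts With Transfers).** $N_\varepsilon(\mathrm{A,T,S})=\Theta(\varepsilon^{-1}\log\log n)$.

*Proof of the upper bound.* Normalize $f(0)=0$ and let $F_j=f(j/m)$ for $0\le j\le m$. The zero profile has malfare 0. Consider any other grid profile $s=(j_1/m,\dots,j_n/m)$, with highest level $t=\max_ij_i\ge1$. For a nondecreasing sequence $G$, write

$$\mathrm{av}(G)=\frac1n\sum_iG_{j_i},\qquad c(G)=\max\{j\le t:G_j\le\mathrm{av}(G)\}.$$

Rescaling $G$ does not change $c(G)$, and $c(F)\le m\mathcal M(s)\le c(F)+1$. We construct one sequence $\hat G$ with $|c(\hat G)-c(F)|\le2$ for every such profile. The estimate $c(\hat G)/m$ then has error at most $3/m\le\varepsilon$.

*Step 1: capping large ratios.* Define $G_0=0$, $G_1=1$ and $G_{j+1}/G_j=\min(F_{j+1}/F_j,\,n)$. Convexity at $j$ means $G_{j+1}/G_j+G_{j-1}/G_j\ge2$. This is clear if the first ratio is capped, and otherwise follows from convexity of $F$. So $G$ is convex and strictly increasing.

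For $1\le i<j$ we have $\min(G_j/G_i,n)=\min(F_j/F_i,n)$. Therefore one query tests whether $G_j/G_i\ge v/u$, for any integers $1\le u\le v\le n$. It compares $u$ individuals at level $j$ with $v$ individuals at level $i$, everyone else being at 0.

We claim that $|c(G)-c(F)|\le1$. Let $g\ge1$ be least such that $F_{j+1}/F_j\le n$ for all $g\le j<t$, and rescale $G$ to equal $F$ on $[g,t]$. Below $g$, both sequences lie in $[0,F_g/n]$. So the two averages differ by at most $F_g/n$. Both averages are at least $F_g/n$, so $c(F),c(G)\in[g-1,t]$. If these indices differed by two or more, some $g\le j<t$ would satisfy $F_{j+1}-F_j<F_g/n$. But convexity gives $F_{j+1}-F_j\ge F_g-F_{g-1}\ge(1-1/n)F_g$, a contradiction.

*Step 2: the queries.* Put $z_j=\ln G_j$ for $j\ge1$, and $b_0=1$. Let $b_{r+1}$ be the first $j$ with $z_j-z_{b_r}\ge L$. If there is none, set $b_{r+1}=m+1$ and stop. At most $m$ queries find all the *blocks* $B_r=\{b_r,\dots,b_{r+1}-1\}$. Let

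$$\mu_r=1+\sum_{|i-r|\le2}|B_i|,\qquad\text{so that}\qquad\mu_r\le m+1,\quad\sum_r\mu_r\le6m .$$

The testable thresholds $\ln(v/u)$ include 0 and $L$, and have gaps of at most $3/n$. Indeed, for $x\in[1,n]$, the choices $u=\lfloor n/x\rfloor$ and $v=\lfloor ux\rfloor$ give $ux\ge n/2$, and hence $(1-2/n)x\le v/u\le x$. Since $n\ge300(m+1)$, we can select for block $r$ a list of $O(L\mu_r)$ thresholds, including 0 and $L$, with gaps of at most $1/(100\mu_r)$.

We *measure* a quantity in $[0,L]$ by rounding it down to this list. In block $r$ we measure $z_j-z_{b_r}$ for every $j\in B_r$. These numbers are already sorted. As in standard merging [11], we first merge them with every $\lceil L\rceil$-th threshold, and then locate each by binary search. This costs $O(\mu_r+|B_r|\log L)$ queries. Unless the block is last, we also measure the link $z_{b_{r+1}}-z_{b_{r+1}-1}$, using $O(\log(L\mu_r))$ queries. The total over all blocks is $O(m\log L)$.

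Starting from $\hat z_1=0$, the measured differences define a nondecreasing sequence $\hat z$. Put $\hat G_j=e^{\hat z_j}$ and $\hat G_0=0$.

*Step 3: accuracy.* Errors accumulate along $\hat z$, but any one profile depends appreciably on only three consecutive blocks. Suppose $t\in B_r$. Set $b_{-1}=b_{-2}=0$, let $I=\{b_{r-2},\dots,b_{r+1}-1\}$, and let $w=|I|$. Every block $B_i\subseteq I$ has $\mu_i\ge w$.

Rescale $\hat G$ to agree with $G$ at $b_r$. For $j\in I\setminus\{0\}$, the difference $z_j-z_{b_r}$ is a signed sum of quantities measured in these blocks, with at most four of either sign. Its error is at most $1/(25w)$. Therefore

$$|\hat G_j-G_j|\le\frac{G_j}{20w}\qquad(j\in I).\tag{5}$$

Write $\sigma=\mathrm{av}(G)$ and $c=c(G)$. The definition of the blocks gives $\sigma\ge G_t/n\ge G_{b_{r-1}}\ge nG_{b_{r-2}}$. In particular $c\ge b_{r-1}$. For $j<b_{r-2}$, monotonicity and (5) put both $G_j$ and $\hat G_j$ in $[0,2\sigma/n]$. Since $n\ge40w$,

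$$|\mathrm{av}(\hat G)-\sigma|\le\frac\sigma{20w}+\frac{2\sigma}n\le\frac\sigma{10w}.\tag{6}$$

For $\max(b_{r-1},1)\le j\le t$, convexity gives

$$G_j-G_{j-1}\ge\frac{G_j-G_{b_{r-2}}}{j-b_{r-2}}\ge\frac{G_j}{2w}.\tag{7}$$

If $c\ge1$, then (5)–(7) and $G_c\le\sigma$ yield

$$\hat G_{c-1}\le\Big(1+\frac1{20w}\Big)\Big(1-\frac1{2w}\Big)\sigma<\mathrm{av}(\hat G).$$

If $c+2\le t$, then (5)–(7) and $G_{c+1}>\sigma$ yield

$$\hat G_{c+2}>\Big(1-\frac1{20w}\Big)\Big(1-\frac1{2w}\Big)^{-1}\sigma>\mathrm{av}(\hat G).$$

Thus $|c(\hat G)-c|\le1$. Together with Step 1, this gives $|c(\hat G)-c(F)|\le2$. ∎

*Proof of the lower bound.* Let $x_r=20\varepsilon r$ for $1\le r\le q=\lfloor1/(20\varepsilon)\rfloor-1$. Let $f$ be piecewise linear with initial slope 1, and let its slope be multiplied at $x_r$ by a factor $\rho_r\in\{1,30,30^2,\dots\}\cap[1,n]$. This gives at least $(L/4)^q$ convex generators.

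Suppose $\mathcal M$ and $\mathcal M'$ use factors $\rho\ge30\rho'$ at $x_r$. Normalize both generators to vanish at $x_r$ and have slope 1 just to its left. Let $s$ place a fraction $\omega=\lceil2n/\rho\rceil/n$ of the individuals at $x_r+10\varepsilon$, and the rest at $x_r-10\varepsilon$. Then $2/\rho\le\omega\le3/\rho$, so $\omega\le\omega\rho'\le1/10$.

The first generator has average $9\varepsilon\omega\rho-11\varepsilon(1-\omega)>0$ over $s^-$. The second has average $11\varepsilon\omega\rho'-9\varepsilon(1-\omega)\le-7\varepsilon$ over $s^+$. Hence $\mathcal M(s^-)\ge x_r$ and $\mathcal M'(s^+)\le x_r-7\varepsilon$. The concepts are pairwise separated, and (2) gives $\Omega(\varepsilon^{-1}\log L)$ queries. ∎

The last two entries of the table concern power means. The algorithm is the binary search of Becquey et al. [4], analyzed here for finite $n$ and an unbounded exponent.

**Proposition 4.3 (Power Means).** *Both $N_\varepsilon(\mathrm{A,S,H})$ and $N_\varepsilon(\mathrm{A,T,S,H})$ are $\Theta(\log(\varepsilon^{-1}\log L))$.*

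*Proof.* For nonzero $s\in[0,1]^n$, let $\pi_i=s_i^p/\sum_js_j^p$. Then $n\pi_i\le\min(n,\mathrm M_p(s)^{-p})$, so

$$0\le\frac{\partial\mathrm M_p(s)}{\partial p}=\frac{\mathrm M_p(s)}{p^2}\sum_i\pi_i\ln(n\pi_i)\le\min\Big(\frac1p,\frac L{p^2}\Big).\tag{8}$$

The integral of this bound over $p\ge\varepsilon^2$ is $1+\ln(L/\varepsilon^2)$. For $p\le\varepsilon^2$ and $s\in[\varepsilon,1]^n$, Hoeffding's lemma shows that $\ln\mathrm M_p(s)$ exceeds the logarithm of the geometric mean by at most $p\ln^2(1/\varepsilon)/8\le\varepsilon$.

So $(0,\infty)$ splits into $O(\varepsilon^{-1}\log(L/\varepsilon))$ intervals, on each of which $\mathrm M_p(s)$ varies by at most $\varepsilon$ for all $s\in[\varepsilon,1]^n$. Comparing $(1,0,\dots,0)$ with $n^{-1/p'}\mathbf 1$ reveals the sign of $p-p'$, so binary search finds the interval containing $p$. Using $\max(s,\varepsilon\mathbf 1)$ as the representative of $s$ gives the upper bound.

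For $1\le p\le L$, let $t^{(p)}$ be the profile with $\lfloor ne^{-p}\rfloor$ ones and all other entries zero. Then

$$x:=\mathrm M_p(t^{(p)})\in\Big[\frac1{2e},\frac1e\Big],\qquad\mathrm M_{p'}(t^{(p)})=x^{p/p'}.\tag{9}$$

If $p/p'\le1-22\varepsilon$, these two values differ by at least $x(e^{22\varepsilon}-1)>4\varepsilon$. A geometric progression in $[1,L]$ thus gives $\Omega(\varepsilon^{-1}\log L)$ separated concepts, and (2) applies. ∎

This completes the proof of Theorem 2.3.

## 5 TESTING THE POWER-MEAN HYPOTHESIS

One might hope to avoid the cost in Theorem 3.2 by fitting a power mean and then checking the fit. Call a concept *far* if its distance $\Delta$ from every power mean exceeds $\varepsilon$.

**Theorem 5.1 (Query Complexity of Testing).** *Let $2\le p\le\min(L/2,\,10^{-5}/\varepsilon)$. Suppose an algorithm accepts $\mathrm M_p$ and rejects every far symmetric norm, each with probability at least $2/3$. Then it needs $\exp\Omega(\sqrt{p/\varepsilon})$ queries.*

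*Consequently, for $\varepsilon^{-2}\le n\le e^{1/\varepsilon}$, distinguishing the power means with $p\ge1$ from far symmetric norms has query complexity $\exp\Theta(\sqrt{\varepsilon^{-1}\log n})$.*

*Proof.* We cut many disjoint caps from the unit ball of $\mathrm M_p$, in the manner of Dudley [9], while preserving symmetry.

Put $\delta=50\varepsilon$, $h=40\sqrt{p\delta}\le1$ and $q=\lfloor p/(2h)\rfloor$. Then $q\ge p/(4h)$ and $q=\Theta(\sqrt{p/\varepsilon})$. Let $k_1=\lfloor nhe^{-p}\rfloor$ and $k_{r+1}=\lceil(1+h)k_r\rceil$. Since $ne^{-p}\ge1/\varepsilon$, we have $k_1\ge nhe^{-p}/2\ge1/h$. Hence $k_{r+1}\le(1+2h)k_r$, and

$$\sum_{r=1}^q2k_r\le k_1e^{2hq}/h\le n .$$

For each word $a$ of a $(2,q)$-code, form a probability vector $\pi^a\in\mathbb R^n$ as follows. For $r=1,\dots,q$ in turn, list $k_r$ entries equal to $(1+a_rh/4)/(2qk_r)$, followed by $k_r$ entries equal to $(1-a_rh/4)/(2qk_r)$. Then pad with zeros. The vector is nonincreasing, because $(1+h)(1-h/4)\ge1+h/4$. Its entries satisfy $n\pi^a_i\le5e^p/p\le5^p$. Since $|\sqrt{1\pm h/4}-1|\ge h/10$, distinct words satisfy

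$$\big\|\sqrt{\pi^a}-\sqrt{\pi^b}\big\|_2^2\ge h^2/400=4p\delta.\tag{10}$$

Define

$$R_a(s)=n^{-1/p}\sum_i(\pi^a_i)^{1-1/p}s^\downarrow_i,\qquad\mathcal M_a=\max\big(\mathrm M_p,\,(1+\delta)R_a\big).$$

The function $\mathcal M_a$ is nondecreasing, symmetric, convex and homogeneous. Its *cap* is the set of profiles on which it differs from $\mathrm M_p$.

For $s\ne0$, let $\pi_i=(s^\downarrow_i)^p/\sum_js_j^p$. The AM–GM inequality gives $u^{1/p}v^{1-1/p}\le\frac2p\sqrt{uv}+(1-\frac2p)v$, a known refinement of Young's inequality [13]. Summing it yields

$$\frac{R_a(s)}{\mathrm M_p(s)}=\sum_i\pi_i^{1/p}(\pi^a_i)^{1-1/p}\le1-\frac1p\big\|\sqrt\pi-\sqrt{\pi^a}\big\|_2^2 .$$

On the cap of $a$ we therefore have $\|\sqrt\pi-\sqrt{\pi^a}\|_2^2<p\delta$. By (10), the caps are pairwise disjoint. Discard the at most two words whose caps contain $\mathbf 1$ or $t^{(p)}$. The remaining $P\ge2^{q/6}-2$ functions satisfy $\mathcal M_a(\mathbf 1)=1$, so they are symmetric norms.

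Each of them is far. At the profile $(n\pi^a)^{1/p}/5\in[0,1]^n$, both $\mathrm M_p$ and $R_a$ equal $1/5$. So $\Delta(\mathcal M_a,\mathrm M_p)\ge10\varepsilon$. Suppose $\Delta(\mathcal M_a,\mathrm M_{p'})\le\varepsilon$ for some $p'$. Evaluating at $t^{(p)}$ and using (9) gives $|x^{p/p'-1}-1|\le2e\varepsilon$. For small $\varepsilon$ this forces $|\ln(p/p')|\le7\varepsilon$. By (8), $\Delta(\mathcal M_a,\mathrm M_p)\le8\varepsilon$, a contradiction.

Now run a $Q$-query algorithm on $\mathrm M_p$ with its randomness fixed. Its queries touch at most $2Q$ caps, and for every other word $a$ the run on $\mathcal M_a$ is identical. Averaging over $a$ and the randomness gives $1/3\le2Q/P$. This proves the first claim.

If $n\le e^{1/\varepsilon}$, the largest permitted $p$ is $\Theta(L)$, which gives the lower bound in the second claim. For the upper bound, apply Theorem 3.2 with accuracy $\varepsilon/4$. The output is within distance $\varepsilon/2$ of the true norm. Accept exactly when it is within $\varepsilon/2$ of some power mean. ∎

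**Discussion.** A short power-mean search can converge without certifying that the decision maker follows a power mean. This is so even when the answers are perfectly consistent and satisfy A, T and H.

Three questions remain open. We have not determined the exact exponents in Proposition 4.1, nor classified populations with $n<\varepsilon^{-2}$. Also, our lower bounds for A, S and for A, T, S use concepts with large Lipschitz constants, so an added Lipschitz assumption may lower those two entries.
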